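\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\tsp}{\mathsf{T}}
\newcommand{\rN}{\mathrm{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Beta}{\mathcal{B}}
\newcommand{\Info}{\mathcal{I}}
\newcommand{\Good}{\mathcal{G}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Wilks' theorem for mixed-type multivariate regression with a growing number of responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

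\begin{abstract}
We determine how many responses can be modeled jointly before likelihood ratio
tests in mixed-type multivariate regression start to fail. The $r$ responses
may be conditionally normal, Bernoulli, or Poisson, and they are driven by a
latent normal regression with $p$ predictors and an unstructured covariance
matrix. We assume $n$ independent observations, well-conditioned sub-Gaussian
predictors, and known dispersion parameters. The latent variances of Bernoulli
responses are fixed, and the exact likelihood is maximized over a set on which
each response's coefficient vector is bounded and the covariance eigenvalues are
bounded away from zero and infinity. At interior parameters, we show that if
$r(r+p^2)/n\to0$, then the global maximum likelihood estimator is asymptotically
normal and efficient in every direction. Under the same condition, the
chi-square approximation is valid for the likelihood ratio test of every affine
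hypothesis, whatever its degrees of freedom. For fixed $p$, the number of
parameters therefore only needs to be $o(n)$. The condition is sharp: if
$r(r+p^2)/n$ tends to any sufficiently small positive constant, there are tests
with one degree of freedom whose size stays above the nominal level. The
positive results extend to other log-concave response models under an
information bound and a separation condition.
\end{abstract}

\section{Introduction}

Studies in genomics, ecology, and medicine often record many responses of
different types on each subject, and the scientific questions often concern the
dependence between them. \citet{EM} proposed a regression model for such data.
Given predictors $x\in\R^p$, a latent vector satisfies
\begin{equation}\label{eq:model}
W\mid x\sim\rN_r(\Beta^\tsp x,\Sigma),
\end{equation}
and, given $W$, the responses $Y_1,\dots,Y_r$ follow independent generalized
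linear models with linear predictors $W_1,\dots,W_r$. The covariance matrix
$\Sigma$ is unstructured. With $\theta=(\Beta,\Sigma)$ and $\phi$ the normal
density, the likelihood for $n$ independent observations is
\begin{equation}\label{eq:lik}
L_n(\theta)=\prod_{i=1}^n f_\theta(y_i\mid x_i),\qquad
f_\theta(y\mid x)=\int_{\R^r}f(y\mid w)\,\phi(w;\Beta^\tsp x,\Sigma)\,\dd w.
\end{equation}
One purpose of the model is to make likelihood ratio tests and confidence
intervals available when $r$ is relatively large.

\begin{example}\label{ex:one}
Suppose a mutation indicator and an expression level are recorded for each of
$r/2$ genes. Independence of mutations and expression levels, given the
predictors, imposes $r^2/4$ linear restrictions on $\Sigma$ and leaves about as
many nuisance parameters. \citet{EM} test this hypothesis with $r=20$. A
confidence interval for one element of $\Sigma$ instead inverts a test with one
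restriction and about $r^2/2$ nuisance parameters.
\end{example}

\citet{EM} replace \eqref{eq:lik} by an approximation related to penalized
quasi-likelihood \citep{BC} and use chi-square critical values. Those critical
values come from the theorem of \citet{Wilks} for the exact likelihood, in which
$r$ is fixed. Stochastic algorithms are making exact likelihoods of this kind
increasingly usable \citep[e.g.][]{FLN}. Here we ask how large $r$ may be for
inference based on \eqref{eq:lik} to be valid.

Existing theory does not answer the question. The number of parameters, $d$, is
at least of order $r^2$. For simple hypotheses in canonical exponential
families, \citet{Portnoy} obtained the chi-square approximation when
$d^{3/2}=o(n)$, which here would mean $r^3=o(n)$. Results for more general
objective functions typically need $d^2$ or $d^3$ to be small relative to $n$
\citep{HS,AS}; see also \citet{AR}. Sharp conditions are known for several
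classical tests on a fully observed normal vector, whose statistics have closed
forms. For sphericity, for example, $r^2=o(n)$ is necessary and sufficient
\citep{HMZX}, and those authors raise the problem of finding such conditions in
more general models. For latent variable models, the closest work we know is
that of \citet{CX}. They prove asymptotic normality of the marginal maximum
likelihood estimator with many responses and a fixed number of latent factors.
In their setting each integral concentrates as responses are added, so Laplace
approximations apply. In \eqref{eq:lik} every new response brings a new latent
variable, and there is no such concentration.

We show that, on well-conditioned parameter sets, the relevant quantity is
\begin{equation}\label{eq:gamma}
\gamma_n=r(r+p^2)/n.
\end{equation}
If $\gamma_n\to0$, the global maximizer of \eqref{eq:lik} over such a set is
asymptotically normal and efficient in every direction (Theorem \ref{thm:mle}).
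Under the same condition, Wilks' theorem holds for all nested affine hypotheses
(Theorem \ref{thm:wilks}), including both kinds in Example \ref{ex:one}. No
sparsity is assumed and no logarithmic factor is lost. For fixed $p$, the
condition is the one that is already necessary for testing sphericity with
normal data. Conversely, if $\gamma_n$ tends to a small positive constant, then
even tests of a single restriction can fail (Theorem \ref{thm:sharp}).

There are two main difficulties. First, the log-likelihood need not be concave,
and its derivatives are high-dimensional integrals. We write them as cumulants
under a strongly log-concave distribution, which gives bounds with the right
dependence on $r$. Second, $d/n$ may tend to zero arbitrarily slowly, so
Euclidean bounds on the remainder in a Taylor expansion of fixed order do not
suffice. We instead control the mean and variance of the remainder by leaving
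out one observation at a time, an approach used for convex problems by
\citet{EBBLY} and \citet{SCC}.

\section{Model}\label{sec:model}

\subsection{Specification}

The pairs $z_i=(x_i,Y_i)$ are independent and identically distributed, and the
distribution of $x_i$ does not depend on $\theta$. Everything may change with
$n$ except two constants, $K\geq1$ and $\kappa>0$. Because the results hold along
arbitrary sequences, they are uniform over the models and hypotheses satisfying
the assumptions.

We use the norm $\|\theta\|^2=\|\Beta\|_F^2+\|\Sigma\|_F^2$. For other matrices,
$\|\cdot\|$ is the spectral norm. With $\beta_j$ the $j$th column of $\Beta$, let
\[
\Theta_K=\{(\Beta,\Sigma):\ \max_j\|\beta_j\|\leq K,\ \
K^{-1}I_r\preceq\Sigma\preceq KI_r\}.
\]
Let $\HH_0\subset\HH_1$ be affine subspaces of the space of pairs
$(\Beta,\Sigma)$ with $\Sigma$ symmetric. Write $d=\dim\HH_1$ and
$q=d-\dim\HH_0\geq1$. The true parameter is $\theta_*$, and the estimators and
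test statistic are
\[
\hat\theta_a\in\operatorname*{arg\,max}_{\theta\in\HH_a\cap\Theta_{2K}}L_n(\theta)
\quad(a=0,1),\qquad
T_n=2\log\{L_n(\hat\theta_1)/L_n(\hat\theta_0)\}.
\]
Affine restrictions include zeros in $\Sigma$, equal variances, and the
exclusion of some predictors from some responses. Our basic condition is as
follows.
\begin{itemize}
\item[(C1)] The true parameter lies in $\HH_0\cap\Theta_K$; for every unit
vector $u$, $\E\exp\{(u^\tsp x)^2/K^2\}\leq2$; and the conditional density
$f(y\mid w)$ is known and log-concave in $w$.
\end{itemize}

By the \emph{mixed-type model} we mean the special case of (C1) in which
$\E(xx^\tsp)\succeq K^{-1}I_p$, the responses are independent given $W$, and each
$Y_j\mid W$ is one of the following:
\begin{itemize}
\item $\rN(W_j,\psi_j)$ with known $\psi_j\in[K^{-1},K]$;
\item Poisson with mean $\exp(W_j)$;
\item Bernoulli with logit or probit link, with $\Sigma_{jj}$ fixed on $\HH_1$.
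\end{itemize}
Fixing $\Sigma_{jj}$ for Bernoulli responses is the identifiability restriction
of \citet{EM}.

\subsection{Information and separation}

We need quantitative versions of identifiability. Let $\Info$ be the Fisher
information of one observation at $\theta_*$, regarded as an operator on the
linear space $\HH_1-\theta_*$. Define the affinity
$\aff_x(\theta)=\int\{f_\theta(y\mid x)f_{\theta_*}(y\mid x)\}^{1/2}$, the integral
being over $y$.
\begin{itemize}
\item[(C2)] All eigenvalues of $\Info$ are at least $\kappa$.
\item[(C3)] With probability tending to one,
$\prod_{i=1}^n\aff_{x_i}(\theta)\leq(1+\|\theta-\theta_*\|^2)^{-\kappa n}$ for all
$\theta\in\HH_1\cap\Theta_{2K}$.
\end{itemize}
In the mixed-type model these are not additional assumptions.

\begin{lemma}\label{lem:sep}
If $p^2\leq n$, the mixed-type model satisfies (C2) and (C3) with a constant
$\kappa$ that depends only on $K$.
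\end{lemma}

All proofs are in the Supplementary Materials, which follow the Discussion.

\section{Estimation}\label{sec:est}

Derivatives with respect to $\theta$ are taken within $\HH_1$. Let
$s_i=\Info^{-1/2}\nabla\log f_{\theta_*}(Y_i\mid x_i)$ be the standardized score,
and let
\begin{equation}\label{eq:bias}
b=-\frac1{2n}\,\E\left[s_1\,
\frac{\tr\{\Info^{-1}\nabla^2f_{\theta_*}(Y_1\mid x_1)\}}{f_{\theta_*}(Y_1\mid x_1)}\right].
\end{equation}
In fixed dimension, $b$ is the classical first-order bias of
$\Info^{1/2}\hat\theta_1$ \citep{CS,Amari}. The next result shows that it still
describes the estimator when $d$ is a small multiple of $n$.

\begin{theorem}\label{thm:mle}
Assume (C1)--(C3). There are constants $\gamma_0,C>0$, depending only on $K$ and
$\kappa$, such that the following hold if $\limsup_n\gamma_n\leq\gamma_0$.
\begin{itemize}
\item[(i)] With probability tending to one, $\hat\theta_0$ and $\hat\theta_1$ are
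unique and belong to the set $\{\theta\in\HH_1:\|\theta-\theta_*\|\leq1/C\}$, on
which $\log L_n$ is strictly concave.
\item[(ii)] For every sequence of unit vectors $u$ there are non-random numbers
$\lambda_n$ such that
\[
\sqrt n\,u^\tsp\Info^{1/2}(\hat\theta_1-\theta_*)
=\frac1{\sqrt n}\sum_{i=1}^nu^\tsp s_i+\lambda_n+o_P(1).
\]
The first term on the right tends to $\rN(0,1)$ in distribution. Moreover,
$|\lambda_n-\sqrt n\,u^\tsp b|\leq C\gamma_n+o(1)$ and
$\sqrt n\,\|b\|\leq C\gamma_n^{1/2}$.
\end{itemize}
In particular, if $\gamma_n\to0$, then
$\sqrt n\,u^\tsp\Info^{1/2}(\hat\theta_1-\theta_*)\to\rN(0,1)$ in distribution.
\end{theorem}

The bound on $b$ explains the form of \eqref{eq:gamma}. For fixed $p$, our
separate bounds on the two terms of the usual bias expansion are of order
$r^{3/2}/n$, which would lead to the condition $r^3=o(n)$. The sum of those terms
is \eqref{eq:bias}. The ratio in \eqref{eq:bias} is a conditional expectation of
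Hermite polynomials in $W$, so orthogonality bounds its root mean square by a
multiple of $(r^2+p^2r)^{1/2}$. Given (C2), this bound does not depend on how $Y$
is generated from $W$.

\section{Likelihood ratio testing}\label{sec:test}

Let $P_0$ be the orthogonal projection onto $\Info^{1/2}(\HH_0-\theta_*)$, let
$D=I-P_0$, and let $S=n^{-1}\sum_is_i$. Our main result is the following.

\begin{theorem}\label{thm:wilks}
Assume the mixed-type model or, more generally, (C1)--(C3). If
$r(r+p^2)/n\to0$, then $T_n=n\|DS\|^2+o_P(\sqrt q)$ and
\[
\sup_{t\geq0}\,\bigl|\pr(T_n\leq t)-\pr(\chi^2_q\leq t)\bigr|\to0.
\]
\end{theorem}

The degrees of freedom may be anywhere between $1$ and $d$. The case $q=1$ shows
that profile likelihood confidence sets for linear functions of $(\Beta,\Sigma)$
have asymptotically correct coverage.

The next two examples show why both terms in \eqref{eq:gamma} are needed. In
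both, $x$ consists of an intercept and $p-1$ independent standard normal
variables, and $\HH_1$ imposes only the identifiability restriction. Also $q=1$,
so that $D=uu^\tsp$ for a unit vector $u$.

\begin{example}[Bernoulli responses]\label{ex:bern}
Let all responses be Bernoulli with logit link, and let
$W\mid x\sim\rN_r(\mu1_r,I_r)$ under $\theta_*$. The null hypothesis is that the
average latent correlation is zero, $\sum_{j<l}\Sigma_{jl}=0$. Write
$\pi=\pi(\mu)=\pr(Y_j=1)$, $v=\pi(1-\pi)$, and $\xi_j=(Y_j-\pi)/\sqrt v$. Since
$\pi(\cdot)$ is bounded and $\pi'>0$, we can fix $\mu$ with $\pi''(\mu)\neq0$.

Differentiating a normal density in $\Sigma_{jl}$ is the same as differentiating
it once in each of the two means. Hence the first two derivatives of $f_\theta$ in
$\Sigma_{jl}$, divided by $f_\theta$, equal $(\pi'^2/v)\xi_j\xi_l$ and
$(\pi''^2/v)\xi_j\xi_l$ at $\theta_*$. The information is block diagonal, with one
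block for each $\beta_j$ and one for each $\Sigma_{jl}$. It follows that
$u^\tsp s_1=\binom r2^{-1/2}\sum_{j<l}\xi_j\xi_l$. The ratio in \eqref{eq:bias} is
$(v\pi''^2/\pi'^4)\sum_{j<l}\xi_j\xi_l$ plus terms that each involve only $x$ and
one response. The latter are uncorrelated with $u^\tsp s_1$, so
\[
\sqrt n\,u^\tsp b=-\frac{v\,\pi''^2}{\pi'^4}\left\{\frac{r(r-1)}{8n}\right\}^{1/2}.
\]
Each correlation has a first-order bias of order $1/n$, but these biases all
have the same sign.
\end{example}

\begin{example}[Normal responses]\label{ex:norm}
Let all responses be normal with $\psi_j=1$, let $\theta_*=(0,I_r)$, and test
$\tr\Sigma=r$. Put $V=\|Y_1\|^2/2-r$, where $Y_1\in\R^r$ is the first response
vector. Then $u^\tsp s_1=V/\sqrt{2r}$. The ratio in \eqref{eq:bias} is
$\|x_1\|^2V$ plus Hermite polynomials of degree four, which are orthogonal to $V$.
Therefore $\sqrt n\,u^\tsp b=-\{p^2r/(2n)\}^{1/2}$. This is the familiar loss of
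degrees of freedom from estimating $\Beta$.
\end{example}

\begin{theorem}\label{thm:sharp}
There are constants $K$ and $\gamma_*>0$ with the following property. Let $(r,p)$
be any sequence for which $r(r+p^2)/n$ converges to a number in $(0,\gamma_*]$.
Use Example \ref{ex:bern} when $r\geq p^2$ and Example \ref{ex:norm} otherwise.
These are mixed-type models with $q=1$, and
\[
\liminf_{n\to\infty}\pr(T_n>t)>\pr(\chi^2_1>t)\quad\text{for every }t>0.
\]
\end{theorem}

Thus the condition in Theorem \ref{thm:wilks} cannot be replaced by
$r(r+p^2)\leq cn$ for any $c>0$.

\section{Discussion}

For a fixed number of predictors, the exact likelihood of the mixed-type model
supports the usual inferences about an unstructured covariance matrix whenever
the number of parameters is small relative to the sample size. Theorem
\ref{thm:sharp} shows that this range cannot be enlarged for all affine
hypotheses at once. It does not say that every test fails beyond it. Tests about
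a single element of $\Sigma$, in particular, may remain valid for larger $r$.

The results concern \eqref{eq:lik} itself and do not cover the working likelihood
of \citet{EM}. They do give a target for numerical methods, since an error of
$o_P(\sqrt q)$ in $T_n$ leaves Theorem \ref{thm:wilks} intact. Our assumptions
exclude singular covariance matrices, eigenvalues that grow with $r$, and
quasi-Poisson specifications, which need not define a likelihood. The constraint
$\theta\in\Theta_{2K}$ is inactive at the estimates with probability tending to
one, but we have not ruled out higher values of the likelihood outside that set.

\appendix
\section*{Supplementary Materials}

\section{Notation}

Sections A--E assume (C1)--(C3). The constants in $\lesssim$ and $O(\cdot)$, and
those written $c$ and $C$, depend only on $K$, $\kappa$, and the order of the
moment or derivative in question. Put
\[
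k=r+p+\log^2n,\qquad\gamma=(k^2+p^2r)/n,\qquad\alpha=k^{3/2}/n.
\]
Then $q\leq d\leq k^2$, $\gamma\lesssim\gamma_n+o(1)$, and $\alpha^2\leq\gamma k/n$.

Identify $\HH_1-\theta_*$ with $\R^d$, write $\theta=\theta_*+\Info^{-1/2}h$, and
let $\ell(h;z)=\log f_\theta(y\mid x)$. A direction $a\in\R^d$ corresponds to the
perturbation $(B_a,\Delta_a)=\Info^{-1/2}a$ of $(\Beta,\Sigma)$. By \emph{the ball}
we mean $\{h:\|h\|\leq\rho\}$, where the constant $\rho\leq1$ is small enough that
the corresponding $\theta$ lie in $\Theta_{2K}$. We first fix $\rho$ and then take
$\gamma$ sufficiently small.

Square brackets denote contraction of a derivative with vectors and matrices. A
matrix occupies two indices, so that, for example,
$\nabla^3\ell[a,U]=\sum a_iU_{jl}\,\partial_i\partial_j\partial_l\ell$. Such
matrices may be taken to be symmetric.

Write $\Omega=\Sigma^{-1}$ and $\varepsilon=W-\Beta^\tsp x$. At $\theta_*$, the
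score $s=\nabla\ell(0;z)$ satisfies
\[
a^\tsp s=\E\bigl[x^\tsp B_a\Omega\varepsilon
+\tfrac12\{\varepsilon^\tsp\Omega\Delta_a\Omega\varepsilon-\tr(\Omega\Delta_a)\}\mid z\bigr].
\]
Jensen's inequality has three consequences. First, $\|\Info\|\lesssim1$, so
$\|h\|$ and $\|\theta-\theta_*\|$ are comparable. Second, $a^\tsp s$ has
sub-exponential norm $\lesssim\|a\|$. Third, $\|s\|$ has $L^m$ norm at most
$C(k+m)$ with $C$ independent of $m$. We have $\E s=0$ and
$\E(ss^\tsp)=-\E\nabla^2\ell(0;z)=I$. By Minkowski's inequality and the spectral
decomposition of a symmetric $U$,
\begin{equation}\label{eq:score}
\bigl\|\,\|Ds\|\,\bigr\|_{L^m}\lesssim\sqrt q,\qquad
\|s^\tsp Us\|_{L^m}\lesssim\sqrt d\,\|U\|_F\leq k\|U\|_F.
\end{equation}
We use Bernstein's inequality and standard covering bounds as in
\citet{Vershynin}, and Gaussian concentration and the Efron--Stein inequality as
in \citet{BLM}.

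\section{Derivatives of the log-likelihood}

Let $\nu_h=\E_\theta(\Omega\varepsilon\mid z)$, where $\Omega$ and $\varepsilon$ are
also evaluated at $\theta$, and let $\zeta_h=(x,\nu_h)$. Define
\[
N_h(a)=\|a\|+\|B_a^\tsp x+\Delta_a\nu_h\|.
\]
For a matrix $U$, let $N_h(U)^2$ be the sum of $N_h(\cdot)^2$ over its columns.
We omit the subscript when $h=0$. By Jensen's inequality, $\zeta$ is a
sub-Gaussian vector with bounded sub-Gaussian norm. For non-random $a$ and $U$,
Minkowski's inequality then shows that $N(a)$, $N(U)$, and $\|\zeta\|$ have
sub-Gaussian norms bounded by multiples of $\|a\|$, $\|U\|_F$, and $\sqrt k$,
respectively.

\begin{lemma}\label{lem:der}
If $h$ is in the ball and $j+l\geq2$, then
\begin{equation}\label{eq:der}
\bigl|\nabla^{j+2l}\ell(h;z)[a_1,\dots,a_j,U_1,\dots,U_l]\bigr|
\lesssim\prod_{i=1}^jN_h(a_i)\prod_{i=1}^l(\sqrt r+\|\zeta_h\|)N_h(U_i).
\end{equation}
Moreover, $\|\zeta_h-\zeta\|\lesssim N(h)$. Consequently,
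$\|\zeta_h\|\lesssim1+\|\zeta\|$, $N_h(a)\lesssim N(a)+\|a\|N(h)$, and
$N_h(U)\lesssim N(U)+\|U\|_FN(h)$.
\end{lemma}

\begin{proof}
Fix $z$ and $h$. In this proof, $W$ has its conditional distribution given $z$
under $\theta$, $Z\sim\rN_r(0,I_r)$ is independent of $W$, and
\[
X=\Omega\varepsilon+\mathrm i\,\Omega^{1/2}Z.
\]
We have $\phi(W;\mu+t,\Sigma)/\phi(W;\mu,\Sigma)=\E_Z\exp(t^\tsp X)$ at
$\mu=\Beta^\tsp x$. Thus $\nabla_\mu^m\phi/\phi=\E_ZX^{\otimes m}$, the classical
representation of Hermite polynomials \citep{Withers}. The derivative of $\phi$ in
a covariance direction $\Delta$ is $\frac12\tr(\Delta\nabla_\mu^2\phi)$. Define
$\tau\in\mathbb C^d$ by
\[
a^\tsp\tau=x^\tsp B_aX+\tfrac12X^\tsp\Delta_aX.
\]
Then
\begin{equation}\label{eq:hermite}
\nabla_h^m\phi/\phi=\E_Z\tau^{\otimes m},\qquad
\nabla_h^mf_\theta/f_\theta=\E\tau^{\otimes m}.
\end{equation}
Differentiation under the integral is permitted because a log-concave function
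grows at most exponentially. By \eqref{eq:hermite}, $\nabla^m\ell$ is the $m$th
cumulant tensor of $\tau$.

The distribution of $(W,Z)$ is strongly log-concave with parameter at least
$1/(2K)$, and so is that of any number of independent copies. It therefore
satisfies a Poincar\'e inequality with bounded constant \citep{BL}. This implies
\begin{equation}\label{eq:poincare}
\|F-\E F\|_{L^m}\lesssim\bigl\|\,\|\nabla F\|\,\bigr\|_{L^m},\qquad m\geq2
\end{equation}
\citep[see][]{Milman}. Put $\xi=X-\nu_h$, which has mean zero. Applying
\eqref{eq:poincare} to linear functions shows that $\|\Delta\xi\|$ has $L^m$ norm
$\lesssim\|\Delta\|_F$. The gradient of $a^\tsp\tau$ in $X$ is
\begin{equation}\label{eq:grad}
B_a^\tsp x+\Delta_a\nu_h+\Delta_a\xi.
\end{equation}

For $J\leq j+2l$, let $\sigma_J$ be the sum of $J$ independent copies of
$\tau-\E\tau$. By \eqref{eq:poincare} and \eqref{eq:grad}, $a^\tsp\sigma_J$ has $L^m$
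norm $\lesssim N_h(a)$, and hence $\|U\sigma_J\|$ has $L^m$ norm $\lesssim N_h(U)$.
The gradient of $\sigma_J^\tsp U\sigma_J$ in one copy of $X$ is twice
\eqref{eq:grad}, evaluated at the complex vector $a=U\sigma_J$. Its norm is
$\lesssim\|U\sigma_J\|(\|\zeta_h\|+\|\xi\|)$. Therefore
\[
\|\sigma_J^\tsp U\sigma_J-\E\sigma_J^\tsp U\sigma_J\|_{L^m}
\lesssim(\sqrt r+\|\zeta_h\|)N_h(U).
\]

Let $F_1,\dots,F_{j+l}$ denote the variables $a_i^\tsp\sigma_J$ and
$\sigma_J^\tsp U_i\sigma_J$. By the moment--cumulant formula, the expectation of any
non-empty product of them is a polynomial in $J$ without constant term. For the
full product, the degree is at most $j+2l$, and the linear coefficient is the
contraction in \eqref{eq:der}. Since $j+l\geq2$, every other term in the expansion
of $\E\prod_i(F_i-\E F_i)$ is divisible by $J^2$. This last polynomial thus has the
same linear coefficient. By H\"older's inequality, its values at $J=0,\dots,j+2l$
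are bounded by a multiple of the right side of \eqref{eq:der}. By interpolation,
so are its coefficients.

Finally, $\nu_h$ is the gradient of $\log f_\theta$ in the latent mean. For a unit
$u\in\R^r$, the derivative of $u^\tsp\nu_h$ in the direction $a$ is therefore the
joint cumulant of $u^\tsp X$ and $a^\tsp\tau$, which is $O\{N_h(a)\}$. Hence
$\|\dd\zeta_{th}/\dd t\|\lesssim N(h)+\|\zeta_{th}-\zeta\|$, and Gr\"onwall's
inequality completes the proof.
\end{proof}

We mostly use Lemma \ref{lem:der} through the following immediate consequence.
The symbol $\Xi$ denotes a random variable, possibly different at each
occurrence, whose moments of every fixed order are bounded conditionally on the
observations other than $z$. Call a quantity \emph{external} if it depends only on
those other observations.

\begin{lemma}\label{lem:rule}
Suppose $h$ is in the ball and within distance $O(k/n)$ of an external point of
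the ball. A derivative of $\ell(h;z)$, fully contracted with at least two
arguments, is bounded by $\Xi$ times the product of the following factors:
$\|a\|$ for each external vector $a$; $\sqrt k\|a\|$ for each arbitrary vector $a$;
and $\sqrt k\|U\|_F$ for each external matrix $U$.
\end{lemma}

\begin{lemma}\label{lem:b}
We have $\sqrt n\,\|b\|\lesssim\gamma_n^{1/2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:hermite}, the ratio in \eqref{eq:bias} is the conditional expectation
of $\E_Z(\tau^\tsp\tau)$ given $z$. As a polynomial in $X$, $\tau^\tsp\tau$ has
homogeneous parts of degrees four, three, and two. Extend $\Info^{-1}$ by zero to
the space of all pairs $(\Beta,\Sigma)$. Up to numerical factors, the three
coefficient tensors are its $(\Sigma,\Sigma)$ block, its $(\Beta,\Sigma)$ block
contracted once with $x$, and its $(\Beta,\Beta)$ block contracted twice with $x$.

The first two have expected squared Frobenius norm $\lesssim d$. The third is an
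$r\times r$ matrix with spectral norm $\lesssim\|x\|^2$, so its expected squared
Frobenius norm is $\lesssim rp^2$. For a tensor $U$ of order $m$, the Hermite
polynomial $\E_ZU[X^{\otimes m}]$ has second moment at most $m!K^m\|U\|_F^2$ under
\eqref{eq:model}. Jensen's inequality now bounds the second moment of the ratio by
$C(d+rp^2)\lesssim n\gamma_n$. Apply the Cauchy--Schwarz inequality to $u^\tsp b$
for unit vectors $u$.
\end{proof}

\section{Localization}

Define
\[
R_z(h)=\ell(h;z)-\ell(0;z)-s^\tsp h+\tfrac12\|h\|^2,\qquad
R=\frac1n\sum_{i=1}^nR_{z_i}.
\]
Then $\nabla R_z(0)=0$, $\E\nabla^2R_z(0)=0$, and
\begin{equation}\label{eq:decomp}
n^{-1}\log\{L_n(\theta)/L_n(\theta_*)\}=S^\tsp h-\tfrac12\|h\|^2+R(h).
\end{equation}
For a sufficiently large $C$, let $\Good$ be the event that
\[
\max_i(\|\zeta_i\|^2+\|s_i\|)\leq Ck,\qquad
\|S\|+\|\nabla^2R(0)\|\leq\frac{Ck}{\sqrt n},\qquad
\sup_{\|u\|=1}\frac1n\sum_{i=1}^n(u^\tsp\zeta_i)^4\leq C,
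\]
where $\zeta_i$ is the value of $\zeta$ for observation $i$.

\begin{lemma}\label{lem:good}
We have $\pr(\Good^c)\lesssim ne^{-k}$. On $\Good$, uniformly over the ball and over
unit vectors $a_i$,
\begin{gather}
|\nabla^3R[a_1,a_2,a_3]|+|\nabla^4R[a_1,a_2,a_3,a_4]|\lesssim1,\qquad
\|\nabla^3R[a_1]\|_F\lesssim\sqrt k,\label{eq:unif}\\
\|\nabla^2R(h)\|\lesssim\sqrt\gamma+\|h\|,\qquad
\max_i(\|\nabla R_{z_i}\|+\|\nabla^2R_{z_i}\|)\lesssim k.\label{eq:unif2}
\end{gather}
\end{lemma}

\begin{proof}
The first bound defining $\Good$ follows from sub-Gaussianity of $\zeta$ and from
Markov's inequality for $\|s\|^k$. For the second, $u^\tsp s$ and
$\nabla^2R_z(0)[u,u]$ are centered and uniformly sub-exponential, the latter by
Lemma \ref{lem:der}. Apply Bernstein's inequality on a $1/4$-net of at most $9^d$
unit vectors.

For the third, $|u^\tsp\zeta_i|$ is stochastically dominated by $C(1+|Z_i|)$, with
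$Z_i$ independent and standard normal. Gaussian concentration gives
$\{\sum_i(u^\tsp\zeta_i)^4\}^{1/4}\lesssim n^{1/4}+t$ with probability at least
$1-e^{-t^2/2}$. Take $t$ to be a large multiple of $\sqrt k$, use a $1/2$-net of at
most $5^k$ unit vectors, and recall that $k^2\leq n$.

On $\Good$, Minkowski's inequality shows that the sample means of $N(a)^4$ and
$N(U)^4$ are $O(\|a\|^4)$ and $O(\|U\|_F^4)$, simultaneously for all $a$ and $U$.
Lemma \ref{lem:der} and H\"older's inequality give \eqref{eq:unif}; for its second
part, contract with an arbitrary $U$. The first part of \eqref{eq:unif2} follows
by integration. The second follows from Lemma \ref{lem:der} and
$\|\zeta_i\|\lesssim\sqrt k$.
\end{proof}

Choose $\rho$, and then the bound on $\gamma$, so that on $\Good$ we have
$\|S\|\leq\rho/4$ and $\|\nabla^2R\|\leq1/2$ throughout the ball. The Hessian of
\eqref{eq:decomp} then has eigenvalues in $[-3/2,-1/2]$. Put $P_1=I$ and
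$h_a=P_aS$. The map $e\mapsto P_a\nabla R(h_a+e)$ is a contraction of
$\{e:\|e\|\leq\|S\|\}$ into itself. Its fixed point satisfies
\begin{equation}\label{eq:fixed}
e_a=P_a\nabla R(h_a+e_a),\qquad\|e_a\|\leq2\|\nabla R(h_a)\|,
\end{equation}
and $h_a+e_a$ is the unique maximizer of the likelihood over the part of the ball
corresponding to $\HH_a$. The next lemma shows that it is the global maximizer.
The argument combines affinities and coverings in the manner of \citet{LeCam}.

\begin{lemma}\label{lem:global}
Fix $\rho_1>0$. If $\gamma$ is bounded by a sufficiently small constant, then with
probability tending to one, $L_n(\theta)<L_n(\theta_*)$ for all
$\theta\in\HH_1\cap\Theta_{2K}$ with $\|\theta-\theta_*\|\geq\rho_1$.
\end{lemma}

\begin{proof}
Condition on predictors that satisfy the inequality in (C3) and
$\|n^{-1}\sum_ix_ix_i^\tsp\|\leq C$. Fix $\vartheta\in\HH_1\cap\Theta_{2K}$ and a small
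$\eta>0$. Let $\Lambda$ be the supremum of $L_n(\theta)/L_n(\vartheta)$ over the
points $\theta$ of this set within distance $\eta$ of $\vartheta$.

With $\varepsilon_i$ and $\Sigma$ evaluated at $\vartheta$, put
$V=(\sum_ix_i\varepsilon_i^\tsp,\ \sum_i(\varepsilon_i\varepsilon_i^\tsp-\Sigma))$.
The log-likelihood ratio of the latent data is an affine function of $V$. Its
slope has norm at most $C\eta$, and its mean under $\vartheta$ is non-positive. It
is therefore at most $C\eta\|V\|$. The observed likelihood ratio is a conditional
expectation of the latent one, so
\[
\E_\vartheta\Lambda^2\leq\E_\vartheta e^{2C\eta\|V\|}\leq5^{k^2}e^{C'n\eta^2}.
\]
The last step uses a $1/2$-net and the bound
$\E_\vartheta e^{t\langle u,V\rangle}\leq e^{Cnt^2}$, valid for unit $u$ and
$|t|\leq c$.

Markov's and H\"older's inequalities, with integrals taken over the responses,
give
\begin{align*}
\pr\{\Lambda L_n(\vartheta)\geq L_n(\theta_*)\}
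&\leq\int\{L_n(\vartheta)L_n(\theta_*)\}^{1/8}\{\Lambda^2L_n(\vartheta)\}^{1/8}L_n(\theta_*)^{5/8}\\
&\leq(1+\|\vartheta-\theta_*\|^2)^{-\kappa n/4}\,5^{k^2}e^{C'n\eta^2}.
\end{align*}
Sum this over a maximal $\eta$-separated subset of the set in the lemma. Splitting
into dyadic shells bounds the sum by
\[
5^{k^2}e^{C'n\eta^2}\sum_{j\geq0}(1+2^{j+2}\rho_1/\eta)^{k^2}(1+4^j\rho_1^2)^{-\kappa n/4}.
\]
This tends to zero if first $\eta$, and then the bound on $k^2/n$, are small
enough.
\end{proof}

\section{Moments of the remainder}

Fix $t\in[0,1]$ and put
\[
A=P_0+tD,\quad h=AS,\quad\delta=DS,\quad g=\nabla R(h),\quad M=\nabla^2R(h).
\]
All bounds are uniform in $t$. In this section $z=z_n$ and $s=s_n$. A prime means
that observation $n$ is omitted from all sums, the divisor remaining $n$. Thus
$R=R'+R_z/n$ and $h=h'+As/n$, and primed quantities are external. Lemma
\ref{lem:good} and \eqref{eq:fixed} hold for them on the corresponding event
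$\Good'$. For a symmetric statistic $F$ with values in a Hilbert space, the
Efron--Stein inequality gives
\begin{equation}\label{eq:ES}
\E\|F-\E F\|^2\leq n\,\E\|F-F'\|^2.
\end{equation}

We set $g$, $M$, and $e_a$ to zero off $\Good$, and their primed versions to zero
off $\Good'$. Functions on the ball are set to zero outside it. Every quantity
below has moments bounded by a power of $n$. The events $\Good^c$ and $(\Good')^c$
have probability $O(ne^{-k})$, and by Bernstein's inequality so does the event
that some partial sum $n^{-1}\sum_{i\leq j}s_i$ has norm above $\rho/4$. Since
$k\geq\log^2n$, inserting or removing indicators of these events changes
expectations by less than any power of $1/n$. We omit such terms.

Call a non-random, Hilbert space valued function $F$ on the ball
\emph{$\Lambda$-smooth} if
\[
\|\nabla^2F[U]\|\lesssim\Lambda\sqrt k\,\|U\|_F,\qquad
\|\nabla^3F[a,a,a]\|\lesssim\Lambda\|a\|^3
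\]
throughout the ball. Every smoothness claim below follows from Lemma
\ref{lem:rule}, together with \eqref{eq:score} and the moment bound for $\|s\|$.

\begin{lemma}\label{lem:lind}
Let $h_{(j)}=n^{-1}A\sum_{i\leq j}s_i$ for $j\leq n$. If $F$ is $\Lambda$-smooth,
then
\[
\E F(h_{(j)})-F(0)=\frac1{2n^2}\sum_{i=0}^{j-1}\E\nabla^2F(h_{(i)})[A^2]+O(\Lambda\alpha^2)
=O(\Lambda\alpha).
\]
\end{lemma}

\begin{proof}
As in Lindeberg's method, expand each increment $F(h_{(i+1)})-F(h_{(i)})$ to second
order. The linear term has mean zero, and the remainder has expected norm
$O(\Lambda k^3/n^3)$. Sum over $i$ and use $\|A^2\|_F\leq k$.
\end{proof}

\begin{lemma}\label{lem:hess}
For every non-random unit vector $u$,
\begin{gather}
\E\{u^\tsp\nabla R_z(h')\}^2+\E\|Mu\|^2+\E\|M'u\|^2\lesssim k/n,\label{eq:M1}\\
\|\E M'\|_F\lesssim\gamma,\qquad\E\|M\delta\|^2\lesssim kq/n^2.\label{eq:M2}
\end{gather}
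\end{lemma}

\begin{proof}
Regard $u^\tsp\nabla R_z(\cdot)$ as a non-random function with values in the space
of square integrable functions of $z$. It is $1$-smooth and vanishes at zero, so
its mean at $h'$ has norm $O(\alpha)$. Removing one observation from $h'$ changes it
by a linear term and a quadratic remainder. The linear term has mean square
$O(k/n^2)$, because $\|\nabla^2R_zu\|\leq\Xi\sqrt k$, and the remainder has mean
square $O(k^4/n^4)$. The Efron--Stein inequality gives the first bound in
\eqref{eq:M1}.

By symmetry, $\E M=\E\nabla^2R_z(h'+As/n)$. For unit vectors $u$ and $v$, the
function $\E\nabla^2R_z(\cdot)[u,v]$ is $1$-smooth and vanishes at zero. By Lemma
\ref{lem:rule}, the shift $As/n$ changes $\nabla^2R_z[u,v]$ by at most $\Xi\alpha$.
Lemma \ref{lem:lind} therefore gives $\|\E M\|\lesssim\alpha$. Replacing $[u,v]$ by
$[U]$ multiplies both bounds by $\sqrt k\|U\|_F$. Hence
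$\|\E M\|_F\lesssim\sqrt k\alpha\leq\gamma$. The same argument applies to $M'$.

Next, \eqref{eq:unif} gives, in spectral norm,
\begin{equation}\label{eq:Mdiff}
M-M'=n^{-1}\nabla^3R'(h')[As]+n^{-1}\nabla^2R_z(h)+O(k^2/n^2).
\end{equation}
In particular, $\|M-M'\|\lesssim k/n$. For an external vector $a$, the second part
of \eqref{eq:unif} and Lemma \ref{lem:rule} give
\begin{equation}\label{eq:Ma}
\E\|(M-M')a\|^2\lesssim kn^{-2}\,\E\|a\|^2.
\end{equation}
Together with \eqref{eq:ES} and $\|\E M\|\lesssim\alpha$, this proves the rest of
\eqref{eq:M1}.

By symmetry and $\E s=0$, we have $\E(M\delta)=\E\{(M-M')Ds\}$. Contract
\eqref{eq:Mdiff} with $Ds$ and a non-random unit vector $v$. The first term has
mean $n^{-1}\E\nabla^3R'(h')[v,AD]=O(\sqrt{kq}/n)$. The other two have means of at
most that order, by Lemma \ref{lem:rule} and \eqref{eq:score}. Thus
$\|\E(M\delta)\|^2\lesssim kq/n^2$. Finally,
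\[
M\delta-M'\delta'=(M-M')\delta'+M'Ds/n+(M-M')Ds/n.
\]
Each term has mean square $O(kq/n^3)$. For the first, use \eqref{eq:Ma} and
$\E\|\delta'\|^2\leq q/n$. For the second, use $\E\|M'D\|_F^2\lesssim qk/n$. For the
third, use $\|M-M'\|\lesssim k/n$. Now apply \eqref{eq:ES}.
\end{proof}

\begin{lemma}\label{lem:mean}
We have $\|\E g\|\lesssim\alpha$ and
$\|\E g-b\|\lesssim\alpha^2+(1-t)\sqrt{kq}/n$.
\end{lemma}

\begin{proof}
Let $u$ be a unit vector, and define the non-random functions
\[
F_1(\cdot)=\E\,u^\tsp\nabla R_z(\cdot),\qquad F_2(\cdot)=\E\nabla^2R_z(\cdot)[u,As].
\]
By symmetry and a Taylor expansion in $As/n$,
\[
u^\tsp\E g=\E\,u^\tsp\nabla R_z(h'+As/n)=\E F_1(h')+n^{-1}\E F_2(h')+O(\alpha^2).
\]
The function $F_1$ is $1$-smooth, while $F_2$ and $\nabla^2F_1[A^2]$ are
$k^{3/2}$-smooth. Apply the expansion in Lemma \ref{lem:lind} to $F_1$, and its
final bound to the other two functions. This gives
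\begin{equation}\label{eq:meang}
u^\tsp\E g=\frac1{2n}\E\bigl\{\nabla^3\ell(0;z)[u,A^2]+2\nabla^2\ell(0;z)[u,As]\bigr\}+O(\alpha^2).
\end{equation}
By Lemma \ref{lem:rule}, the leading term is $O(\alpha)$. Since $I-A=(1-t)D$ and
$I-A^2=(1-t^2)D$, replacing $A$ by $I$ changes it by $O\{(1-t)\sqrt{kq}/n\}$.

Finally, $\E(\nabla_h^3f_\theta/f_\theta)=0$ at $\theta_*$. This is the third
Bartlett identity, and it gives
\[
\E\bigl\{\nabla^3\ell[u,I]+2\nabla^2\ell[u,s]\bigr\}
=-\E\bigl\{(u^\tsp s)(\tr\nabla^2\ell+\|s\|^2)\bigr\}=2n\,u^\tsp b.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:var}
For every non-random unit vector $u$,
\begin{gather*}
\E\{u^\tsp(g-g')\}^2\lesssim k/n^3,\qquad
\var(u^\tsp g)+\var(u^\tsp e_1)\lesssim k/n^2,\\
\E\|e_0\|^2+\E\|e_1\|^2\lesssim\alpha^2,\qquad
\|\E e_1-b\|\lesssim\gamma/\sqrt n.
\end{gather*}
\end{lemma}

\begin{proof}
We treat two cases together. In the first, $t$ is arbitrary and $(P,e)=(0,0)$. In
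the second, $t=1$ and $(P,e)=(I,e_1)$. Put $G=\nabla R(h+e)$. Then $e=PG$, and $G$
equals $g$ in the first case and $e_1$ in the second. Let
\[
w=(h+e)-(h'+e')=As/n+P(G-G').
\]
Since $\nabla R'$ is $1/2$-Lipschitz and $\|\nabla R_z\|\lesssim k$, we have
$\|G-G'\|\leq\|w\|/2+Ck/n$. Hence
\begin{equation}\label{eq:crude}
\|w\|+\|G-G'\|\lesssim k/n.
\end{equation}

Let $H$ and $H_3$ be the second and third derivatives of $R'$ at $h'+e'$. Both are
external, and
\begin{equation}\label{eq:Gdiff}
G-G'=Hw+\tfrac12H_3[w,w]+n^{-1}\nabla R_z(h+e)+O(k^3/n^3).
\end{equation}
Integrating $\nabla^2R_z$ along the segment from zero and using Lemma
\ref{lem:rule} gives, for external $a$,
\begin{equation}\label{eq:Rz}
|a^\tsp\nabla R_z(h+e)|\leq\Xi\sqrt\gamma\,\|a\|,\qquad
\|\nabla R_z(h+e)\|\leq\Xi\sqrt k.
\end{equation}
Substituting \eqref{eq:Gdiff} into the definition of $w$ therefore gives
\begin{equation}\label{eq:w}
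\|w-\tilde As/n\|\leq\Xi\sqrt k/n,\qquad\tilde A=(I-PH)^{-1}A.
\end{equation}

Let $v=(I-PH)^{-1}u$. This vector is external and satisfies $\|v\|\leq2$ and
\[
\|v-u\|\leq\|Hv\|\leq2\|Hu\|\lesssim\|M'u\|+\|e'\|.
\]
Solving \eqref{eq:Gdiff} for $G-G'$ gives
\[
n\,u^\tsp(G-G')=v^\tsp HAs+\tfrac n2H_3[v,w,w]+v^\tsp\nabla R_z(h+e)+O(\alpha^2).
\]
We bound the three terms in turn. The first has conditional second moment at most
$\|Hv\|^2$. By \eqref{eq:w}, the second differs from
$H_3[v,\tilde As,\tilde As]/(2n)$ by at most $\Xi\alpha$. That quadratic form has
$L^2$ norm $O(\alpha)$, by \eqref{eq:score} and $\|H_3[v]\|_F\lesssim\sqrt k$. By
\eqref{eq:Rz} and Lemma \ref{lem:rule}, the third differs from
$u^\tsp\nabla R_z(h')$ by at most $\Xi(\|v-u\|+\|e'\|+\alpha)$. Hence \eqref{eq:M1}
yields
\begin{equation}\label{eq:key}
n^2\,\E\{u^\tsp(G-G')\}^2\lesssim k/n+\E\|e'\|^2.
\end{equation}

In the first case $e'=0$, so \eqref{eq:key} and \eqref{eq:ES} prove the claims
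about $g$. Summing over a basis and using Lemma \ref{lem:mean} gives
$\E\|g\|^2+\E\|g'\|^2\lesssim\alpha^2$. By \eqref{eq:fixed}, the same bound holds for
$e_0$, $e_1$, and $e_1'$. The second case of \eqref{eq:key} now gives
$\var(u^\tsp e_1)\lesssim k/n^2$.

Lastly, at $t=1$ we have $e_1=g+Me_1+O(\|e_1\|^2)$. By the Cauchy--Schwarz
inequality and \eqref{eq:M1},
$|\E\,u^\tsp Me_1|\lesssim(k/n)^{1/2}\alpha\leq\gamma/\sqrt n$. Also
$\alpha^2\leq\gamma/\sqrt n$. Lemma \ref{lem:mean} completes the proof.
\end{proof}

\begin{lemma}\label{lem:gd}
We have $\E(n\,g^\tsp\delta)^2\lesssim\gamma q$.
\end{lemma}

\begin{proof}
We use the expansion
\begin{equation}\label{eq:gdiff}
n(g-g')=M'As+\nabla R_z(h)+O(k^2/n).
\end{equation}
By symmetry, $\E(g^\tsp\delta)=\E\{(g-g')^\tsp Ds\}$. Therefore
\[
n\,\E(g^\tsp\delta)=\tr\{(\E M')AD\}+\E\{(Ds)^\tsp\nabla R_z(h)\}+O(\gamma\sqrt q).
\]
The trace is $O(\gamma\sqrt q)$ by \eqref{eq:M2}. In the second term, replacing $h$
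by $h'$ costs $O(\sqrt{kq}\,\alpha)$ by Lemma \ref{lem:rule}. The function
$\E\{(Ds)^\tsp\nabla R_z(\cdot)\}$ is $\sqrt{kq}$-smooth and vanishes at zero, so
its mean at $h'$ is also $O(\sqrt{kq}\,\alpha)$. Since $\sqrt k\alpha\leq\gamma$, we
obtain $|n\,\E(g^\tsp\delta)|\lesssim\gamma\sqrt q$.

For the variance, write
\[
n(g^\tsp\delta-g'^\tsp\delta')=n(g-g')^\tsp\delta'+g'^\tsp Ds+(g-g')^\tsp Ds.
\]
The first term is at most $\Xi\sqrt\gamma\,\|\delta'\|$ in absolute value, by
\eqref{eq:gdiff}, \eqref{eq:unif2}, and \eqref{eq:Rz}. By Lemmas \ref{lem:b},
\ref{lem:mean}, and \ref{lem:var}, the second has mean square
$\E\|Dg'\|^2\lesssim kq/n^2+\gamma/n$. By \eqref{eq:crude}, the third has mean square
$O(k^2q/n^2)$. All three mean squares are $O(\gamma q/n)$, and \eqref{eq:ES}
completes the proof.
\end{proof}

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:mle}]
By Lemmas \ref{lem:good} and \ref{lem:global}, with probability tending to one the
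maximizers are unique and satisfy
$\Info^{1/2}(\hat\theta_a-\theta_*)=h_a+e_a$. These vectors have norm
$O(\sqrt\gamma)$, and \eqref{eq:decomp} is strictly concave on the ball. This
proves (i). For (ii), take $\lambda_n=\sqrt n\,u^\tsp\E e_1$. Lemma \ref{lem:var}
gives $\var(\sqrt n\,u^\tsp e_1)\lesssim k/n\to0$ and the bound on
$\lambda_n-\sqrt n\,u^\tsp b$. The remaining claims are Lemma \ref{lem:b} and
Lyapunov's central limit theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wilks}]
By Lemma \ref{lem:sep}, we may assume (C1)--(C3). Put
$\Phi_a(e)=R(h_a+e)-\|e\|^2/2$. By \eqref{eq:decomp}, with probability tending to
one,
\[
T_n-n\|DS\|^2=2n\{\Phi_1(e_1)-\Phi_0(e_0)\}.
\]
Optimality gives $\Phi_1(e_1)\geq\Phi_1(e_0)$ and $\Phi_0(e_0)\geq\Phi_0(P_0e_1)$.
Since $\nabla\Phi_1(e_1)=0$ and $\|\nabla^2\Phi_1\|\leq3/2$, we also have
$\Phi_1(e_1)\leq\Phi_1(P_0e_1)+\|De_1\|^2$. Hence
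\begin{equation}\label{eq:sandwich}
|\Phi_1(e_1)-\Phi_0(e_0)|\leq\|De_1\|^2+\max_{e\in\{e_0,P_0e_1\}}|R(h_1+e)-R(h_0+e)|.
\end{equation}
By Lemmas \ref{lem:b} and \ref{lem:var}, and because $\sqrt q\leq k$,
\[
n\,\E\|De_1\|^2\lesssim qk/n+\gamma\lesssim\gamma\sqrt q.
\]
Write $g_t$ and $M_t$ to display the dependence on $t$. By \eqref{eq:unif},
\[
|R(h_1+e)-R(h_0+e)|\leq\int_0^1|g_t^\tsp\delta|\,\dd t
+\|e\|\int_0^1\|M_t\delta\|\,\dd t+C\|e\|^2\|\delta\|.
\]
Both choices of $e$ satisfy $\|e\|=O_P(\alpha)$. Multiply by $n$ and use Lemma
\ref{lem:gd} and \eqref{eq:M2}. The three terms become $O_P(\gamma^{1/2}\sqrt q)$,
$O_P(\gamma\sqrt q)$, and $O_P(\gamma^{3/2}\sqrt q)$. Since $\gamma\to0$,
\eqref{eq:sandwich} proves the first claim.

For the second claim, it suffices to consider subsequences on which $q$ is constant
or tends to infinity. If $q$ is constant, apply Lyapunov's theorem. If
$q\to\infty$, put $v_i=Ds_i$. By \eqref{eq:score} and $q/n\to0$,
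\[
n^{-1}\sum_i\|v_i\|^2=q+O_P(q/\sqrt n)=q+o_P(\sqrt q).
\]
For the off-diagonal terms we use Theorem 1 of \citet{Hall}. Let $H$ be a symmetric
kernel, possibly depending on $n$, with $\E\{H(v_1,v_2)\mid v_1\}=0$, and put
$G(v,\tilde v)=\E\{H(v_1,v)H(v_1,\tilde v)\}$. The theorem says that if
\[
\frac{\E G(v_1,v_2)^2+n^{-1}\E H(v_1,v_2)^4}{\{\E H(v_1,v_2)^2\}^2}\to0,
\]
then $\sum_{i<j}H(v_i,v_j)$ is asymptotically normal with mean zero and variance
$n^2\E H^2/2$. For $H(v,\tilde v)=v^\tsp\tilde v$ we have $\E H^2=\E G^2=q$ and
$\E H^4\lesssim q^2$, so the condition holds. Thus $(T_n-q)/\sqrt{2q}$ tends to
$\rN(0,1)$, as does $(\chi_q^2-q)/\sqrt{2q}$. In both cases the limit is
continuous, so the convergence of distribution functions is uniform.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Choose $K$ so that both examples are mixed-type models, and take $\gamma_*$ small
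enough for Theorem \ref{thm:mle} to apply. Let $\hat h=h_1+e_1$, $y=u^\tsp\hat h$,
and $\hat M=\nabla^2R(\hat h)$. By Theorem \ref{thm:mle}, $y=O_P(n^{-1/2})$.

The points of the null hypothesis are $\hat h-w$ with $u^\tsp w=y$. Within the
ball, twice the decrease of \eqref{eq:decomp} from $\hat h$ to $\hat h-w$ lies
between $\|w\|^2/2$ and $3\|w\|^2/2$, and it equals
$w^\tsp(I-\hat M)w+O(\|w\|^3)$. The constrained minimizers of both this decrease
and its quadratic approximation have norm $O(|y|)$. Therefore
\[
T_n=\frac{ny^2}{u^\tsp(I-\hat M)^{-1}u}+O(n|y|^3).
\]
By \eqref{eq:unif}, \eqref{eq:M1}, and Lemma \ref{lem:var},
$\|\hat Mu\|=O_P\{(k/n)^{1/2}+\alpha\}=o_P(1)$. It follows that
$T_n=(Z_n+\lambda_n)^2+o_P(1)$, where $Z_n\to\rN(0,1)$ in distribution and
$\lambda_n$ is bounded.

If $r\geq p^2$, then $r^2/n\geq\gamma_n/2$; otherwise $p^2r/n\geq\gamma_n/2$. The
calculations in Examples \ref{ex:bern} and \ref{ex:norm} thus give
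\[
|\lambda_n|\geq c\gamma_n^{1/2}-C\gamma_n-o(1).
\]
If $\gamma_*$ is small enough, this is bounded away from zero. The conclusion
follows because $\pr\{(Z+\lambda)^2>t\}$ is strictly increasing in $|\lambda|$ for a
standard normal $Z$.
\end{proof}

\section{Proof of Lemma \ref{lem:sep}}

We first compare two distributions of $Y$ without predictors. Let their latent
parameters be $(\mu,\Sigma)$ and $(\tilde\mu,\tilde\Sigma)$. Suppose the means have
entries bounded by a constant $L$, the eigenvalues lie in $[1/(2K),2K]$, and the
latent variances of Bernoulli responses agree. Put
$t^2=\|\mu-\tilde\mu\|^2+\|\Sigma-\tilde\Sigma\|_F^2$. We claim that the affinity
$a$ of the two distributions satisfies
\begin{equation}\label{eq:aff}
a\leq(1+t^2)^{-c},
\end{equation}
where constants depend on $K$ and $L$ but not on $r$.

Suppose a statistic $F$ has means $m$ and $\tilde m$, and variance at most
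$\sigma^2$, under the two distributions. Let $\varphi$ and $\tilde\varphi$ be the
square roots of their densities. Then
\[
(m-\tilde m)a=\langle\varphi-a\tilde\varphi,(F-\tilde m)\tilde\varphi\rangle
-\langle(F-m)\varphi,\tilde\varphi-a\varphi\rangle.
\]
The right side is at most $2\sigma(1-a^2)^{1/2}$ in absolute value. This gives the
known bound \citep{Nishiyama}
\begin{equation}\label{eq:gap}
a^2\leq\{1+(m-\tilde m)^2/(4\sigma^2)\}^{-1}.
\end{equation}

We apply \eqref{eq:gap} to two statistics. Write
$\eta_j^2=(\mu_j-\tilde\mu_j)^2+(\Sigma_{jj}-\tilde\Sigma_{jj})^2$,
$t_1^2=\sum_j\eta_j^2$, and $t_2^2=t^2-t_1^2$. The first two moments of $Y_j$ differ
between the distributions by at least $c\eta_j$ in Euclidean norm. For normal and
Poisson responses, this holds because $(\mu_j,\Sigma_{jj})$ is a Lipschitz function
of those moments on the relevant compact set. For Bernoulli responses, it holds
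because $\partial\E Y_j/\partial\mu_j\geq c$. Conditioning on $W$ and using the
Gaussian Poincar\'e inequality shows that
\[
\var\Bigl\{\sum_j(a_jY_j+b_jY_j^2)\Bigr\}\lesssim\sum_j(a_j^2+b_j^2).
\]
Hence some statistic has bounded variance and a mean difference of at least
$ct_1$.

For the second statistic, let $V_j$ be the indicator of $Y_j>0$, centered under the
first distribution. Its mean $m_j$ under the second is $O(\eta_j)$. The function
$\omega_j(w)=\E(V_j\mid W_j=w)$ has bounded derivatives of every order, and
$\omega_j'>0$. By the formula of \citet{Price}, for $j\neq l$,
\[
\cov(V_j,V_l)=\int_0^{\Sigma_{jl}}\E_\sigma\{\omega_j'(W_j)\omega_l'(W_l)\}\,\dd\sigma,
\]
where $\E_\sigma$ uses latent covariance $\sigma$. The integrand is bounded below by
$c$, and it has bounded derivatives in the two latent means and variances. Along
the segment joining the two parameters, the covariance therefore changes in
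absolute value by at least
\[
c|\Sigma_{jl}-\tilde\Sigma_{jl}|-C(|\Sigma_{jl}|+|\tilde\Sigma_{jl}|)(\eta_j+\eta_l).
\]
The rows of $\Sigma$ and $\tilde\Sigma$ have bounded norm, and
$\sum_jm_j^2\lesssim t_1^2$. Thus the array $\{\E(V_jV_l)\}_{j\neq l}$ changes by at
least $ct_2-Ct_1-Ct_1^2$ in Frobenius norm. Choose a symmetric matrix $U$, with zero
diagonal and $\|U\|_F=1$, such that $F=V^\tsp UV$ has at least this mean
difference.

Apply the Efron--Stein inequality conditionally on $W$, and the Gaussian Poincar\'e
inequality to $\E(F\mid W)$. Under either distribution, this gives
\[
\var(F)\lesssim\sum_j\E\Bigl(\sum_lU_{jl}V_l\Bigr)^2\lesssim1+t_1^2.
\]
The second step uses $\var(\sum_la_lV_l)\lesssim\sum_la_l^2$, which follows from the
same two inequalities.

If $t_1$ is at least a small multiple of $\min(t,\sqrt t)$, use the first statistic.
Otherwise use the second. In either case,
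$|m-\tilde m|/\sigma\gtrsim\min(t,\sqrt t)$, and \eqref{eq:gap} gives
\eqref{eq:aff}.

We now include the predictors. Given $\theta\in\HH_1\cap\Theta_{2K}$, let $J(x)$ be
the set of $j$ for which $|x^\tsp\beta_j|\leq L$ and $|x^\tsp\beta_{*j}|\leq L$. Put
\[
t(x)^2=\sum_{j\in J(x)}\{x^\tsp(\beta_j-\beta_{*j})\}^2
+\sum_{j,l\in J(x)}(\Sigma_{jl}-\Sigma_{*jl})^2.
\]
Discarding responses can only increase the affinity, so \eqref{eq:aff} gives
$\aff_x(\theta)\leq\{1+t(x)^2\}^{-c}$.

Let $Q$ be a distribution for $x$ under which $\E_Q(u^\tsp x)^2\geq1/(2K)$ and
$\E_Q(u^\tsp x)^4\leq C$ for all unit $u$. The true distribution has these
properties. So does the empirical distribution with probability tending to one, by
Bernstein's inequality and the covering argument in Lemma \ref{lem:good}; for the
latter, take $t$ to be a large multiple of $n^{1/4}$ and use $p^2\leq n$.

We have $Q\{j\notin J(x)\}\leq C/L^4$ with $C$ depending only on $K$. For a
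sufficiently large constant $L$, the Cauchy--Schwarz and Minkowski inequalities
therefore give
\[
\E_Qt(x)^2\gtrsim\|\theta-\theta_*\|^2,\qquad
\E_Qt(x)^4\lesssim\|\theta-\theta_*\|^4.
\]
By the Paley--Zygmund inequality, $t(x)^2\geq c\|\theta-\theta_*\|^2$ with
$Q$-probability at least $c$. Taking $Q$ to be the empirical distribution proves
(C3).

Taking $Q$ to be the true distribution gives
$1-\E\aff_x(\theta)\gtrsim\|\theta-\theta_*\|^2$ near $\theta_*$. On the other hand,
as $\theta\to\theta_*$ with $n$ fixed,
\[
1-\E\aff_x(\theta)=\tfrac18\langle\theta-\theta_*,\Info(\theta-\theta_*)\rangle
+o(\|\theta-\theta_*\|^2).
\]
This proves (C2). \qed

\end{document}
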